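# Robust principal component analysis with subspace signs: efficiency bounds for all elliptical shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatial sign covariance matrix is the mean projection onto the line joining an observation to the centre. Its symmetrised version uses the line joining two observations. Over the elliptical model, both can be arbitrarily inefficient for principal component analysis (PCA). We replace the lines by flats of dimension $k$. The new estimators are U-statistics with bounded kernels. They require no iteration and remain defined when the dimension $p$ exceeds the sample size.

Let $5\le k<p$, and consider any elliptical distribution with a density and any simple eigenvalue. We prove that the asymptotic covariance matrix of the eigenvector estimator is at most $1+2/k+O(k^{-2})$ times that of classical PCA for normal data when the centre is known. For the symmetrised estimator, which needs no centre, the factor is $1+4/k+O(k^{-2})$. The bounds are explicit and do not depend on the dimension, the eigenvalues or the radial distribution. The term $2/k$ cannot be improved. At every normal scale mixture the symmetrised estimator has asymptotic efficiency at least $1-9/k$ relative to any regular estimator.

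*Keywords:* Efficiency, elliptical distribution, influence function, random subspace, spatial sign, U-statistic

## 1. Introduction

Principal component analysis describes multivariate data through the eigenvectors of a covariance matrix. The sample covariance matrix estimates these optimally for normal data, but it performs poorly under heavy tails and can be ruined by one outlier. One would like a replacement that is simple, has bounded influence, is available in any dimension and gives up almost no precision.

Locantore et al. (1999) and Marden (1999) suggested using the spatial sign covariance matrix, which meets the first three requirements. Visuri et al. (2000) also considered its symmetrised version, computed from pairwise differences. Sign methods have since been applied to functional and high-dimensional data (Gervini, 2008; Han and Liu, 2018).

Taskinen, Koch and Oja (2012), continuing the work of Croux et al. (2002), derived the limiting distributions of the eigenvector estimators. For the eigenvalues $p,p-1,\ldots,1$ they found both matrices to be almost as efficient as their affine equivariant counterparts, the estimators of Tyler (1987) and Dümbgen (1998). This finding depends on the eigenvalues. Magyar and Tyler (2014) showed that the efficiency of the spatial sign covariance matrix relative to Tyler's estimator can tend to zero as the eigenvalues separate, which is just when PCA is most useful.

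The usual remedies standardise the data by an estimated shape matrix, as in Croux et al. (2010) and Hallin et al. (2014). They need more observations than variables, and without that condition there is no robust affine equivariant scatter estimator (Tyler, 2010). Regularised M-estimators (Ollila and Tyler, 2014) avoid this restriction but are defined implicitly.

In this paper we show that the loss of efficiency can be made uniformly small without any standardisation. We average the orthogonal projections onto the $k$-dimensional flats determined by the data. The choice $k=1$ gives the two spatial sign covariance matrices. For $5\le k<p$ we bound the asymptotic variances, relative to those of classical PCA for normal data, by an explicit function of $k$ alone that tends to one. The bound holds at all elliptical distributions with a density. We are not aware of an earlier bound of this kind for a U-statistic with a bounded kernel.

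Averaging subspaces is not itself new. The closest proposal is that of Chakraborty et al. (2017), who estimate the leading $k$-dimensional principal subspace by an intrinsic mean of the spans of $k$ observations. Liski et al. (2016) average projections to combine dimension reduction methods. The random subspace that arises below has the matrix angular central Gaussian distribution (Chikuse, 1990), and its mean projection is studied in randomised linear algebra (Dereziński et al., 2020). Our contribution is the efficiency theory. Here $k$ is not the number of components sought: one value of $k$ serves for all eigenvectors.

Section 2 defines the estimators. Section 3 gives their influence functions and the efficiency bounds, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. PCA based on subspace sign covariance matrices

### 2.1. Notation

We call the distribution $F$ of a $p$-vector $\boldsymbol x$ elliptical if
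$$
\boldsymbol x=\boldsymbol\mu+\Gamma\Lambda^{1/2}\boldsymbol y, \tag{1}
$$
where $\boldsymbol y$ has a spherically symmetric density, $\Gamma=(\boldsymbol\gamma_1,\ldots,\boldsymbol\gamma_p)$ is orthogonal, and $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_p)$ with $\lambda_1\ge\cdots\ge\lambda_p>0$. No moments are assumed.

Throughout, $\boldsymbol z,\boldsymbol z_1,\boldsymbol z_2,\ldots$ are independent $N(\boldsymbol 0,I_p)$ vectors, and $\boldsymbol x_0,\boldsymbol x_1,\ldots$ and $\boldsymbol y_0,\boldsymbol y_1,\ldots$ are independent copies of $\boldsymbol x$ and $\boldsymbol y$. If $\boldsymbol y=V\boldsymbol z$ with a scalar $V>0$ independent of $\boldsymbol z$, then $F$ is a normal scale mixture. Examples are the normal distribution and all $t$-distributions.

### 2.2. Subspace sign covariance matrices

Fix $1\le k<p$. The *subspace sign* $\Pi(\boldsymbol v_1,\ldots,\boldsymbol v_k)$ is the matrix of the orthogonal projection onto the span of $\boldsymbol v_1,\ldots,\boldsymbol v_k$. For $k=1$ it equals $\boldsymbol S(\boldsymbol v)\boldsymbol S(\boldsymbol v)^T$, where $\boldsymbol S(\boldsymbol v)=\boldsymbol v/\|\boldsymbol v\|$ is the spatial sign. Define
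$$
SCov^{(k)}(F)=E\,\Pi(\boldsymbol x_1-\boldsymbol\mu,\ldots,\boldsymbol x_k-\boldsymbol\mu), \tag{2}
$$
where $\boldsymbol\mu$ is taken as known, and the symmetrised version
$$
SSCov^{(k)}(F)=E\,\Pi(\boldsymbol x_1-\boldsymbol x_0,\ldots,\boldsymbol x_k-\boldsymbol x_0). \tag{3}
$$
The kernel in (3) depends only on the flat through the $k+1$ points. It is therefore symmetric and invariant under translations. Both functionals are orthogonally equivariant.

The first result extends Theorem 1 of Taskinen et al. (2012). Write
$$
P=\Pi(\Lambda^{1/2}\boldsymbol z_1,\ldots,\Lambda^{1/2}\boldsymbol z_k),\qquad \delta_j=E[P_{jj}]. \tag{4}
$$

**Theorem 1.** *At every elliptical distribution (1),*
$$
SCov^{(k)}(F)=SSCov^{(k)}(F)=\Gamma\,\mathrm{diag}(\delta_1,\ldots,\delta_p)\,\Gamma^T .
$$
*Moreover, $\delta_j-\delta_i$ has the same sign as $\lambda_j-\lambda_i$.*

The principal directions and their order are thus preserved.

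Given $n$ observations, we estimate (2) and (3) by the U-statistics of order $m=k$ and $m=k+1$, respectively. Their $j$-th unit eigenvectors are denoted by $\hat{\boldsymbol p}_{S,j}$ and $\hat{\boldsymbol p}_{SS,j}$, with signs chosen to agree with $\boldsymbol\gamma_j$. Only $n\ge m$ is needed, whatever the value of $p$.

The kernel has squared Frobenius norm $k$. By the variance inequality of Hoeffding (1948), the mean squared Frobenius error of either matrix is at most $mk/n$ in every dimension. One evaluation of the kernel requires a QR decomposition of a $p\times k$ matrix. Using $n'$ randomly drawn subsets instead of all subsets adds at most $k/n'$ to the mean squared error. The limiting distributions below are therefore unchanged if $n'/n\to\infty$.

## 3. Robustness and efficiency properties of eigenvectors

### 3.1. Influence functions

Every projection lies between $0$ and $I_p$. Contamination of $F$ by a fraction $\epsilon$ therefore changes (2) or (3) by at most $1-(1-\epsilon)^m$ in spectral norm. The local effect on the eigenvectors is described by the function
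$$
\psi(\boldsymbol y)=E\log\|P\boldsymbol y\|^2,\qquad \boldsymbol y\neq\boldsymbol 0,
$$
where the expectation is over the random projection (4).

**Theorem 2.** *Let $F$ be elliptical, let $\lambda_j$ be a simple eigenvalue, and put $\boldsymbol y=\Lambda^{-1/2}\Gamma^T(\boldsymbol x-\boldsymbol\mu)$ for a point $\boldsymbol x\ne\boldsymbol\mu$. The $j$-th eigenvector of $SCov^{(k)}$ has influence function*
$$
IF(\boldsymbol x;\boldsymbol p_{S,j},F)=\sum_{i\ne j}\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_j-\lambda_i}\,g_{ij}(\boldsymbol y)\,\boldsymbol\gamma_i,
$$
*where*
$$
g_{ij}(\boldsymbol y)=\frac{k}{2(\delta_j-\delta_i)}\Big(y_i\frac{\partial}{\partial y_j}-y_j\frac{\partial}{\partial y_i}\Big)\psi(\boldsymbol y). \tag{5}
$$
*For $SSCov^{(k)}$ the same formula holds with $g_{ij}$ replaced by*
$$
\tilde g_{ij}(\boldsymbol y)=\frac{(k+1)(\lambda_j-\lambda_i)}{\sqrt{\lambda_i\lambda_j}\,(\delta_j-\delta_i)}\,
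E\,\Pi_{ij}\big(\Lambda^{1/2}(\boldsymbol y_1-\boldsymbol y),\ldots,\Lambda^{1/2}(\boldsymbol y_k-\boldsymbol y)\big). \tag{6}
$$
*Both influence functions are bounded in $\boldsymbol x$.*

Formula (5) shows why a larger $k$ helps. For $k=1$, $\psi$ equals $\log\boldsymbol y^T\Lambda\boldsymbol y$ up to a constant, and this quadratic form may be dominated by one coordinate. In general $\psi$ is a mixture of logarithms of quadratic forms with exactly $k$ equal non-zero eigenvalues, however unequal the $\lambda_i$ are. The difficulty is that $\delta_j-\delta_i$ can be arbitrarily small, so the derivative in (5) must be controlled relative to it.

### 3.2. Asymptotic distributions and efficiencies

All limits in $n$ are taken with $F$ and $k$ fixed. Write
$$
\tau_{ij}=E[g_{ij}^2(\boldsymbol y)],\qquad \tilde\tau_{ij}=E[\tilde g_{ij}^2(\boldsymbol y)].
$$
These quantities are defined whenever $\lambda_i\neq\lambda_j$.

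**Corollary 1.** *Let $F$ be elliptical and $\lambda_j$ simple. Then $\sqrt n(\hat{\boldsymbol p}_{S,j}-\boldsymbol\gamma_j)$ is asymptotically normal with mean zero and covariance matrix*
$$
ASV(\hat{\boldsymbol p}_{S,j};F)=\sum_{i\ne j}\tau_{ij}\,\frac{\lambda_i\lambda_j}{(\lambda_j-\lambda_i)^2}\,\boldsymbol\gamma_i\boldsymbol\gamma_i^T. \tag{7}
$$
*The same holds for $\hat{\boldsymbol p}_{SS,j}$ with $\tilde\tau_{ij}$ in place of $\tau_{ij}$. The factors $\tau_{ij}$ do not depend on the distribution of $\|\boldsymbol y\|$.*

Affine equivariant estimators also satisfy (7), with a constant in place of $\tau_{ij}$ (Taskinen et al., 2012, Corollary 2). For Tyler's estimator the constant is $1+2/p$. For the sample covariance matrix it is
$$
1+\kappa=\frac{p}{p+2}\,\frac{E\|\boldsymbol y\|^4}{(E\|\boldsymbol y\|^2)^2}\ \ge\ \frac p{p+2},
$$
which equals one at the normal distribution.

The next two theorems are the main results. Put
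$$
M_k=\frac{k}{k-2}\left(1+\frac{76}{(k+2)(k-4)}\right),\qquad k\ge5 .
$$

**Theorem 3.** *Let $p>k$.*

*(i) If $k\ge5$, then $\tau_{ij}\le M_k$ for every $\Lambda$ and every pair with $\lambda_i\ne\lambda_j$.*

*(ii) If $j\le k<i$ and $\lambda_{k+1}/\lambda_k\to0$, then $\liminf\tau_{ij}\ge k/(k-2)$ for $k\ge3$, and $\tau_{ij}\to\infty$ for $k\le2$.*

The worst value of $\tau_{ij}$ is therefore $1+2/k+O(k^{-2})$, uniformly in $p>k$. To this order it equals the variance factor of Tyler's estimator in dimension $k$.

Dispensing with the centre costs little.

**Theorem 4.** *Let $1\le k<p$ and $\lambda_i\ne\lambda_j$. At every elliptical distribution,*
$$
\tilde\tau_{ij}\le(1+1/k)^2\,\tau_{ij}.
$$
*For fixed $\Lambda$, the supremum of $\tilde\tau_{ij}$ over the radial distributions is at least $\tau_{ij}$.*

For $k=1$, Theorems 3(ii) and 4 show that neither spatial sign covariance matrix has a positive guaranteed efficiency relative to Tyler's estimator over the elliptical model.

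As in Taskinen et al. (2012), we define the asymptotic relative efficiency (ARE) of two eigenvector estimators as the inverse ratio of the traces of their asymptotic covariance matrices. Let
$$
e_k=\frac1{M_k}\ge1-\frac7k,\qquad \tilde e_k=\Big(\frac k{k+1}\Big)^2\frac1{M_k}\ge1-\frac9k. \tag{8}
$$

**Corollary 2.** *Let $5\le k<p$, let $F$ be elliptical and let $\lambda_j$ be simple. The ARE of $\hat{\boldsymbol p}_{SS,j}$ is at least*

*(i) $(1+2/p)\,\tilde e_k$ relative to Tyler's estimator;*

*(ii) $(1+\kappa)\,\tilde e_k$ relative to classical PCA, if fourth moments exist;*

*(iii) $\tilde e_k$ relative to every regular estimator of $\boldsymbol\gamma_j$, if $F$ is a normal scale mixture.*

*The same statements hold for $\hat{\boldsymbol p}_{S,j}$ with $e_k$. At the normal distribution, the infimum over $\Lambda$ and $j$ of the ARE of $\hat{\boldsymbol p}_{S,j}$ relative to classical PCA lies between $e_k$ and $1-2/k$.*

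By (iii), one estimator is nearly optimal at all normal scale mixtures at once when $k$ is large. Table 1 evaluates the bounds.

**Table 1.** Guaranteed asymptotic efficiencies at normal scale mixtures, valid for all $p>k$ and all $\Lambda$, rounded down. The last row, rounded up, is an upper limit for any such guarantee for $SCov^{(k)}$.

| $k$ | 10 | 20 | 30 | 50 | 100 |
|---|---|---|---|---|---|
| $SCov^{(k)}$: $e_k$ | 0.38 | 0.74 | 0.85 | 0.93 | 0.97 |
| $SSCov^{(k)}$: $\tilde e_k$ | 0.32 | 0.67 | 0.80 | 0.89 | 0.95 |
| $1-2/k$ | 0.80 | 0.90 | 0.94 | 0.96 | 0.98 |

Since the variance bounds do not involve $p$, they carry over to functional data.

**Corollary 3.** *Let $\boldsymbol x=\boldsymbol\mu+V\sum_{i\ge1}\sqrt{\lambda_i}\,z_i\boldsymbol\gamma_i$ take values in a separable Hilbert space. Here the $\boldsymbol\gamma_i$ are orthonormal, the $\lambda_i$ are positive and summable, the $z_i$ are independent $N(0,1)$ variables, and $V>0$ is independent of them. Let $k\ge5$ and let $\lambda_j$ be simple. Then both eigenvector estimators are asymptotically normal with covariance operators of the form (7), with $\tau_{ij}\le1/e_k$ and $\tilde\tau_{ij}\le1/\tilde e_k$.*

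## 4. Conclusions

The inefficiency of spatial sign PCA at widely separated eigenvalues is not an unavoidable consequence of giving up affine equivariance. Passing from lines to $k$-dimensional flats keeps the closed form, the bounded kernel and the applicability when $p>n$. For $5\le k<p$ it bounds the excess asymptotic variance over normal-theory PCA by $O(1/k)$ throughout the elliptical model.

The results have three limitations. First, they concern eigenvectors and asymptotic variances, and we do not claim that the normal approximation is uniform in $\Lambda$. Second, efficiency is bought with robustness: the contamination bound grows with $k$, and its effect on an eigenvector also depends on the gaps between the $\delta_j$, which can be small. Third, we have not determined the exact worst case for fixed $k$. The constant 76 is not optimised, and no upper bound is given for $k=3,4$.

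## Appendix: proofs of the results

By equivariance we take $\boldsymbol\mu=\boldsymbol 0$ and $\Gamma=I_p$. When one pair of distinct eigenvalues is considered, we relabel the coordinates so that the pair is $\lambda_1>\lambda_2$. These need not be the two largest. Let $R_t$ be the rotation in the first two coordinates with $R_t\boldsymbol e_1=\cos t\,\boldsymbol e_1+\sin t\,\boldsymbol e_2$. For a function $f$ on $\mathbb R^p$, write $\|f\|_2^2=Ef^2(\boldsymbol z)$.

**A reduction to four dimensions.** Let $k\ge2$, $r=(\lambda_2/\lambda_1)^{1/2}$ and $D=\mathrm{diag}(1,r,1,\ldots,1)$. Let $W$ be the span of $k$ independent $N(\boldsymbol 0,D^{-1}\Lambda D^{-1})$ vectors. Its distribution is invariant under $R_\theta$. Hence $P$ has the distribution of the projection $P_\theta$ onto $DR_\theta W$, where $\theta$ is uniform on the circle and independent of $W$. We condition on $W$ and write "ave" for the average over $\theta$.

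Apply the singular value decomposition to the orthogonal projection from $W$ to $\mathrm{span}(\boldsymbol e_1,\boldsymbol e_2)$. After a shift of $\theta$, this represents $W$ as the orthogonal sum of a $(k-2)$-dimensional space $W'$ and the plane spanned by
$$
\sin\varphi_1\,\boldsymbol e_1+\cos\varphi_1\,\boldsymbol f_1,\qquad \sin\varphi_2\,\boldsymbol e_2+\cos\varphi_2\,\boldsymbol f_2 .
$$
Here $\pi/2\ge\varphi_1\ge\varphi_2\ge0$, and $\boldsymbol e_1,\boldsymbol e_2,\boldsymbol f_1,\boldsymbol f_2$ are orthonormal and orthogonal to $W'$. If $p=k+1$, we append an unused coordinate to make room for $\boldsymbol f_1$. This changes neither $\psi$ nor any norm $\|\cdot\|_2$.

Identify the span of these four vectors with $\mathbb R^4$. Then $P_\theta=P'+Q_\theta$, where $P'$ projects onto $W'$ and $Q_\theta$ projects onto a plane in $\mathbb R^4$. Put $c_1=\sin\varphi_1\cos\varphi_2$ and $c_2=\cos\varphi_1\sin\varphi_2$. We have $c_1\ge c_2\ge0$. Also $c_1>0$ almost surely, since $W$ neither contains $\boldsymbol e_1$ nor is orthogonal to it.

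The Plücker coordinates of the plane, that is, the $2\times2$ minors of the images of the two vectors above under $DR_\theta$, are
$$
\begin{aligned}
\pi_{12}&=r\sin\varphi_1\sin\varphi_2,&\pi_{13}&=c_2\sin\theta,&\pi_{14}&=c_1\cos\theta,\\
\pi_{34}&=\cos\varphi_1\cos\varphi_2,&\pi_{24}&=rc_1\sin\theta,&\pi_{23}&=-rc_2\cos\theta .
\end{aligned} \tag{9}
$$
Define positive numbers $A,B,a,b$ and $\rho\ge0$ by
$$
A^2=c_1^2+r^2c_2^2,\quad B^2=c_2^2+r^2c_1^2,\quad \rho^2=\pi_{12}^2+\pi_{34}^2,\quad a^2=\rho^2+A^2,\quad b^2=\rho^2+B^2 .
$$
The sum of squares of the six coordinates in (9) is $N^2=a^2\cos^2\theta+b^2\sin^2\theta$.

Finally, let $\Delta=\mathrm{ave}(P_{\theta,11}-P_{\theta,22})$. This is a function of $W$ with
$$
E\Delta=\delta_1-\delta_2. \tag{10}
$$

**Lemma 1.** *For almost every $W$,*
$$
2\Delta\ \ge\ (1-r^2)\,\mathrm{ave}\,\frac{c_1A\cos^2\theta+c_2B\sin^2\theta}{N^2}\ >0 .
$$

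*Proof.* We use the elementary integrals
$$
\mathrm{ave}\frac{\cos^2\theta}{N^2}=\frac1{a(a+b)},\qquad \mathrm{ave}\frac{\sin^2\theta}{N^2}=\frac1{b(a+b)} .
$$
Put $C=c_1^2+c_2^2$, $\eta=2c_1c_2/C\in[0,1]$ and $\zeta=C(1+r^2)/2$. Then
$$
a^2+b^2=2\rho^2+2\zeta,\qquad a^2-b^2=(1-r^2)(c_1^2-c_2^2)\ge0 .
$$
Since $P_{\theta,11}-P_{\theta,22}=(\pi_{13}^2+\pi_{14}^2-\pi_{23}^2-\pi_{24}^2)/N^2$, we obtain
$$
\begin{aligned}
\Delta&=\frac{(c_1^2-r^2c_2^2)\,b+(c_2^2-r^2c_1^2)\,a}{ab(a+b)}\\
&=(1-r^2)\frac{C(a+b)^2-(1+r^2)(c_1^2-c_2^2)^2}{2ab(a+b)^2}
=(1-r^2)\frac{C\,(ab+\rho^2+\eta^2\zeta)}{ab(a+b)^2}.
\end{aligned}
$$
It remains to show that
$$
(a+b)(c_1Ab+c_2Ba)\le2C(ab+\rho^2+\eta^2\zeta). \tag{11}
$$
We have $b\le a$, $Ba\le Ab$, $A\le\sqrt C$ and $(c_1+c_2)^2=C(1+\eta)$. The left side of (11) is therefore at most $2Cab(1+\eta/2)$.

Next, $a^2b^2=\rho^4+2\rho^2\zeta+r^2C^2+c_1^2c_2^2(1-r^2)^2$. Here $\eta rC=2\pi_{12}\pi_{34}\le\rho^2$ and $c_1c_2(1-r^2)\le\eta\zeta$. Hence
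$$
\eta^2a^2b^2\le2\rho^4+2\eta^2\rho^2\zeta+\eta^4\zeta^2\le2(\rho^2+\eta^2\zeta)^2 .
$$
This gives $\eta ab/2\le\rho^2+\eta^2\zeta$, and (11) follows. ∎

**Proof of Theorem 1.** The spans of $\boldsymbol y_1,\ldots,\boldsymbol y_k$ and of $\boldsymbol y_1-\boldsymbol y_0,\ldots,\boldsymbol y_k-\boldsymbol y_0$ are almost surely $k$-dimensional, and their distributions are orthogonally invariant. The invariant distribution on $k$-dimensional subspaces is unique, so both kernels have the distribution of $P$.

Changing the sign of one coordinate shows that $EP$ is diagonal. Exchanging two coordinates shows that equal eigenvalues give equal $\delta$'s. For $k\ge2$, strict order is preserved by (10) and Lemma 1. For $k=1$ this is known; see Dürre et al. (2016, Section 2). ∎

**Proof of Theorem 2.** The influence function of the mean of a symmetric kernel of order $m$ is $m$ times its centred conditional mean given one argument. By Theorem 1, $\delta_j$ is simple. A symmetric perturbation $\dot K$ of $\mathrm{diag}(\delta_1,\ldots,\delta_p)$ changes the $j$-th eigenvector, to first order, by $\sum_{i\neq j}\dot K_{ij}\boldsymbol e_i/(\delta_j-\delta_i)$. This proves boundedness and (6). It also proves the formula for $SCov^{(k)}$ with
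$$
g_{ij}(\boldsymbol y)=\frac{k(\lambda_j-\lambda_i)}{\sqrt{\lambda_i\lambda_j}\,(\delta_j-\delta_i)}\,E\,\Pi_{ij}(\Lambda^{1/2}\boldsymbol y,\Lambda^{1/2}\boldsymbol z_2,\ldots,\Lambda^{1/2}\boldsymbol z_k). \tag{12}
$$

To derive (5), let $Y$ be a fixed $p\times k$ matrix of full rank and put $\Lambda_t=R_t\Lambda R_t^T$. Let $\Xi$ have $k$ independent $N(\boldsymbol 0,\Lambda_t)$ columns. The rows of $\Xi^TY$ are independent $N(\boldsymbol 0,Y^T\Lambda_tY)$ vectors. Hence $E\log\det(\Xi^TY)^2$ equals $\log\det(Y^T\Lambda_tY)$ plus a constant. On the other hand,
$$
\det(\Xi^TY)^2=\det(\Xi^T\Xi)\det(Y^T\Pi(\Xi)Y),
$$
and the distribution of $\Xi^T\Xi$ does not depend on $t$. Therefore
$$
\log\det(Y^T\Lambda_tY)=E\log\det(Y^TR_tPR_t^TY)+\text{const}, \tag{13}
$$
with a constant that depends on neither $Y$ nor $t$. The derivative of the left side in $t$ is bounded uniformly in $Y$ and $t$. At $t=0$ it equals
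$$
\frac{2(\lambda_1-\lambda_2)}{\sqrt{\lambda_1\lambda_2}}\,\Pi_{12}(\Lambda^{1/2}Y). \tag{14}
$$

Now take $Y=(\boldsymbol y,\boldsymbol z_2,\ldots,\boldsymbol z_k)$, independent of $P$. Gram–Schmidt orthogonalisation in the range of $R_tPR_t^T$ shows that the determinant on the right of (13) is $\|PR_t^T\boldsymbol y\|^2$ times a product of independent $\chi^2_{k-1},\ldots,\chi^2_1$ variables. The mean of (13) is thus $\psi(R_t^T\boldsymbol y)$ plus a constant.

The same holds with any rotation in place of $R_t$, so $\psi$ is continuously differentiable away from the origin. Differentiating at $t=0$ and using (12) and (14) gives (5). ∎

**Proof of Corollary 1.** Apply the central limit theorem for U-statistics (Hoeffding, 1948) and the delta method. Both $g_{ij}$ and $\tilde g_{ij}$ are odd in $y_i$ and in $y_j$, and even in the other coordinates. The terms belonging to different $i$ are therefore centred and uncorrelated. By (12), $g_{ij}$ depends only on the direction of $\boldsymbol y$, so $\tau_{ij}=\|g_{ij}\|_2^2$. ∎

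**Harmonic analysis of planes in $\mathbb R^4$.** We use the classical description of an oriented plane by two unit vectors in $\mathbb R^3$:
$$
\begin{aligned}
\boldsymbol\alpha&=(\pi_{12}+\pi_{34},\ \pi_{13}-\pi_{24},\ \pi_{14}+\pi_{23})^T/N,\\
\boldsymbol\beta&=(\pi_{12}-\pi_{34},\ \pi_{13}+\pi_{24},\ \pi_{14}-\pi_{23})^T/N .
\end{aligned}
$$
The skew-symmetric matrix $J=(\pi_{ij})/N$ satisfies $J^2=-Q$, where $Q$ projects onto the plane. In quaternion notation, $2J$ is the sum of a left and a right multiplication by unit imaginary quaternions, whose coordinates are $\boldsymbol\alpha$ and $\boldsymbol\beta$ up to fixed signs. Consequently, for a unit vector $\boldsymbol u$,
$$
2\|Q\boldsymbol u\|^2-1=\boldsymbol\alpha^TO(\boldsymbol u)\boldsymbol\beta ,
$$
where $O(\boldsymbol u)$ is, up to fixed orthogonal factors, the rotation given by conjugation with $\boldsymbol u$. This rotation is Haar distributed on $SO(3)$ when $\boldsymbol u$ is uniform on the sphere.

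Let $L_\ell$ be the Legendre polynomial of degree $\ell$. By the addition theorem there is a vector $H_\ell$ of spherical harmonics with $H_\ell(\boldsymbol\alpha)^TH_\ell(\boldsymbol\alpha')=L_\ell(\boldsymbol\alpha^T\boldsymbol\alpha')$ for unit vectors. Extend $H_\ell$ to be homogeneous of degree zero, and put
$$
\Phi_\ell(\boldsymbol\alpha,\boldsymbol\beta)=H_\ell(\boldsymbol\alpha)\otimes H_\ell(\boldsymbol\beta).
$$
For two planes and uniform $\boldsymbol u$, Schur's orthogonality relations give
$$
E\big[L_\ell(2\|Q\boldsymbol u\|^2-1)\,L_{\ell'}(2\|Q'\boldsymbol u\|^2-1)\big]
=\frac{1_{\{\ell=\ell'\}}}{2\ell+1}\,\Phi_\ell(\boldsymbol\alpha,\boldsymbol\beta)^T\Phi_\ell(\boldsymbol\alpha',\boldsymbol\beta'). \tag{15}
$$

Write $m_1=L_\ell'(1)=\ell(\ell+1)/2$ and $m_2=L_\ell''(1)=m_1(m_1-1)/2$. On $[-1,1]$ we have $|L_\ell|\le1$, $|L_\ell'|\le m_1$ and $|L_\ell''|\le m_2$ (Szegő, 1975, Section 7.33). For $\ell\ge2$ we also have $m_1\le m_2$.

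Let $T_h$ be the orthogonal involution whose effect on $\Phi_\ell$ is to change the signs of both $\alpha_h$ and $\beta_h$. Put $G_i=(\partial/\partial\alpha_i-\partial/\partial\beta_i)\Phi_\ell$.

**Lemma 2.** *For $\ell\ge2$, $i\ne h$ and unit vectors $\boldsymbol\alpha,\boldsymbol\beta$,*
$$
\big\|\tfrac12(G_i-T_hG_i)\big\|^2\le\tfrac14(m_1+19m_2)(\alpha_h^2+\beta_h^2).
$$

*Proof.* The vector $G_i$ is the derivative of $\Phi_\ell$ along the tangent vectors $\boldsymbol v=\boldsymbol e_i-\alpha_i\boldsymbol\alpha$ and $\boldsymbol v'=-(\boldsymbol e_i-\beta_i\boldsymbol\beta)$. Put $t=1-2\alpha_h^2$ and $t'=1-2\beta_h^2$. Let "sym" denote the preceding terms on the same side with $(\boldsymbol\alpha,\boldsymbol v,t)$ and $(\boldsymbol\beta,\boldsymbol v',t')$ exchanged.

Differentiating the addition theorem gives $\|G_i\|^2=m_1(\|\boldsymbol v\|^2+\|\boldsymbol v'\|^2)$ and
$$
G_i^TT_hG_i=\big\{L_\ell'(t)(\|\boldsymbol v\|^2-2v_h^2)+4L_\ell''(t)v_h^2\alpha_h^2\big\}L_\ell(t')+\text{sym}+8L_\ell'(t)L_\ell'(t')\,v_h\alpha_hv_h'\beta_h .
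$$
The quantity to be bounded is half the difference of these two expressions. We use
$$
m_1-L_\ell'(t)L_\ell(t')\le2m_2\alpha_h^2+2m_1^2\beta_h^2,\qquad 2|v_h\alpha_hv_h'\beta_h|\le v_h^2\beta_h^2+v_h'^2\alpha_h^2 .
$$
The quantity is then at most
$$
(m_2\alpha_h^2+m_1^2\beta_h^2)(\|\boldsymbol v\|^2+2v_h^2)+m_1v_h^2+\text{sym}.
$$
Now $\|\boldsymbol v\|^2=1-\alpha_i^2$, $v_h^2=\alpha_i^2\alpha_h^2$, $\alpha_i^2+\alpha_h^2\le1$ and $m_1\le m_2$. The terms before "sym" are therefore at most
$$
m_2\alpha_h^2(1+2\alpha_i^2\alpha_h^2)+m_1^2\beta_h^2(1-\alpha_i^2+2\alpha_i^2\alpha_h^2)\le\tfrac32m_2\alpha_h^2+\tfrac98m_1^2\beta_h^2 .
$$
Since $m_1^2=m_1+2m_2$, we have $\tfrac32m_2+\tfrac98m_1^2=\tfrac98m_1+\tfrac{15}4m_2\le\tfrac14(m_1+19m_2)$. ∎

The next lemma is the key step. It controls every harmonic by the conditional eigenvalue gap $\Delta$. Let $\nu_\ell$ be the derivative at $t=0$ of $\mathrm{ave}\,\Phi_\ell$ when all the planes (9) are rotated by $R_t$.

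**Lemma 3.** *For all $\ell\ge1$, $\|\nu_\ell\|^2\le2(m_1+19m_2)\Delta^2$.*

*Proof.* First let $\ell=1$, so that $m_1=1$ and $m_2=0$. The substitutions $\theta\to-\theta$ and $\theta\to\theta+\pi$ show that the off-diagonal entries in the first two rows of $\mathrm{ave}\,Q_\theta$ vanish. The derivative of $\mathrm{ave}(2\|Q_\theta R_t^T\boldsymbol u\|^2-1)$ at $t=0$ is thus $4\Delta u_1u_2$. Since $Eu_1^2u_2^2=1/24$, (15) gives $\|\nu_1\|^2=2\Delta^2$.

Now let $\ell\ge2$. Replace $\mathrm{diag}(1,r)$ in the construction of the planes by any $2\times2$ matrix $U$ with positive determinant. Because $\theta$ is uniform, the polar decomposition shows that $\mathrm{ave}\,\Phi_\ell$ is a smooth function of $UU^T$.

At $U=\mathrm{diag}(1,r)$, the rotation $R_t$ changes $UU^T$ at rate $(1-r^2)(\boldsymbol e_1\boldsymbol e_2^T+\boldsymbol e_2\boldsymbol e_1^T)$. The shear $I+t\boldsymbol e_2\boldsymbol e_1^T$ changes it at rate $\boldsymbol e_1\boldsymbol e_2^T+\boldsymbol e_2\boldsymbol e_1^T$. Hence $\nu_\ell$ is $1-r^2$ times the derivative under the shear.

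The shear moves only $\pi_{24}$ and $\pi_{23}$, at rates $\pi_{14}=c_1\cos\theta$ and $\pi_{13}=c_2\sin\theta$. Therefore
$$
\nu_\ell=(1-r^2)\,\mathrm{ave}\Big[-\frac{c_1\cos\theta}{N}\,G_2+\frac{c_2\sin\theta}{N}\,G_3\Big].
$$
The substitution $\theta\to\pi-\theta$ changes the signs of $\cos\theta$, $\alpha_3$ and $\beta_3$, and turns $G_2$ into $T_3G_2$. We may thus replace $G_2$ by $\frac12(G_2-T_3G_2)$ in the average. In the same way, $\theta\to-\theta$ lets us replace $G_3$ by $\frac12(G_3-T_2G_3)$.

By (9),
$$
\alpha_3^2+\beta_3^2=2A^2\cos^2\theta/N^2,\qquad \alpha_2^2+\beta_2^2=2B^2\sin^2\theta/N^2 .
$$
Lemma 2 now yields
$$
\|\nu_\ell\|\le\Big(\frac{m_1+19m_2}2\Big)^{1/2}(1-r^2)\,\mathrm{ave}\,\frac{c_1A\cos^2\theta+c_2B\sin^2\theta}{N^2},
$$
and Lemma 1 completes the proof. ∎

**Proof of Theorem 3.** (i) Put $\psi_W(\boldsymbol z)=\mathrm{ave}\log\|P_\theta\boldsymbol z\|^2$, so that $\psi=E\psi_W$. Fix $W$. Let $\boldsymbol w$ be the component of $\boldsymbol z$ in $\mathbb R^4$, let $\boldsymbol u=\boldsymbol w/\|\boldsymbol w\|$, and let $s=\|P'\boldsymbol z\|^2\sim\chi^2_{k-2}$. Then $s$, $\|\boldsymbol w\|$ and $\boldsymbol u$ are independent, and the first two are unchanged by $R_t$. We have
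$$
\log\|P_\theta\boldsymbol z\|^2=f(2\|Q_\theta\boldsymbol u\|^2-1),\qquad f(v)=\log\{s+\tfrac12\|\boldsymbol w\|^2(1+v)\}.
$$
Expand $f=\sum_\ell f_\ell L_\ell$, where the coefficients depend on $s$ and $\|\boldsymbol w\|$, and put $\omega_\ell=Ef_\ell^2/(2\ell+1)$.

By (15), the resulting components of $\psi_W$ are orthogonal, also after different rotations. The component of degree zero is invariant under $R_t$. Since rotations preserve $\|\cdot\|_2$, the component of degree $\ell\ge1$ moves with constant speed $\omega_\ell^{1/2}\|\nu_\ell\|$. Lemma 3 gives
$$
\|\psi_W\circ R_t^T-\psi_W\|_2^2\le2t^2\Delta^2\,\Omega,\qquad \Omega=\sum_{\ell\ge1}(m_1+19m_2)\,\omega_\ell . \tag{16}
$$

The constant $\Omega$ depends only on $k$, and we now compute it. Let $v$ be uniform on $[-1,1]$ and independent of $(s,\|\boldsymbol w\|)$. Orthogonality of the associated Legendre functions gives
$$
\sum_\ell2m_1\omega_\ell=E[(1-v^2)f'(v)^2],\qquad \sum_\ell8m_2\omega_\ell=E[(1-v^2)^2f''(v)^2].
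$$
The variables $q=\|\boldsymbol w\|^2(1+v)/2$ and $q'=\|\boldsymbol w\|^2(1-v)/2$ are independent $\chi^2_2$ variables. Further, $s+q\sim\chi^2_k$ is independent of $q/(s+q)\sim\mathrm{Beta}(1,k/2-1)$. The two expectations are therefore
$$
E\frac{qq'}{(s+q)^2}=\frac4{k(k-2)},\qquad E\frac{q^2q'^2}{(s+q)^4}=\frac{64}{k(k+2)(k-2)(k-4)} .
$$
It follows that
$$
\Omega=\frac{2}{k(k-2)}+\frac{152}{k(k+2)(k-2)(k-4)}=\frac{2M_k}{k^2}.
$$

Take square roots in (16) and average over $W$. Since $\Delta>0$, Minkowski's inequality and (10) give
$$
\|\psi\circ R_t^T-\psi\|_2\le|t|\,\frac{2\sqrt{M_k}}k\,(\delta_1-\delta_2).
$$
Divide by $|t|$ and let $t\to0$. By Fatou's lemma and (5), $\tau_{12}\le M_k$.

(ii) We return to the decreasing order of the eigenvalues. Split the matrix $(\boldsymbol z_1,\ldots,\boldsymbol z_k)$ into its first $k$ rows $Z_1$ and the remaining rows $Z_2$. Split $\Lambda$ into $\Lambda_{(1)}$ and $\Lambda_{(2)}$ accordingly. The range of $P$ is the graph of
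$$
\Lambda_{(2)}^{1/2}Z_2Z_1^{-1}\Lambda_{(1)}^{-1/2},
$$
which tends to zero. Hence $P$ converges almost surely to the projection $P_*$ onto the first $k$ coordinates. Thus $\delta_j-\delta_i\to1$. Also $\psi\to\log\|P_*\cdot\|^2$ in $\|\cdot\|_2$, because rotations act continuously in this norm.

Integrate (5) by parts against smooth functions with compact support in $\{P_*\boldsymbol z\ne\boldsymbol 0\}$. This shows that $g_{ij}$ converges, when tested against such functions, to $kz_iz_j/\|P_*\boldsymbol z\|^2$. Taking the supremum over test functions of unit norm gives
$$
\liminf\tau_{ij}\ge k^2E\frac{z_i^2z_j^2}{\|P_*\boldsymbol z\|^4}=k\,E\frac1{\chi^2_k}.
$$
The right side is $k/(k-2)$ for $k\ge3$ and infinite for $k\le2$. ∎

For Theorem 4 we need one more lemma. Let $\boldsymbol u$ now be uniform on the unit sphere of $\mathbb R^p$, $p\ge2$. Let $C_\ell$ be the Gegenbauer polynomial of degree $\ell$ for this sphere, normalised by $C_\ell(1)=1$.

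**Lemma 4.** *For $\ell\ge1$, the function $b_\ell(t)=E[C_\ell(u_1)\log|u_1^2-t^2|]$ satisfies $|b_\ell(t)|\le|b_\ell(0)|$ for all $t$.*

*Proof.* The function $b_\ell$ is even. It is continuous because the density of $u_1$ is in $L^{3/2}$ and the logarithm is locally in $L^3$. For a spherical harmonic $H$ of degree $\ell$, the Funk–Hecke formula gives
$$
E\big[H(\boldsymbol u)\log|(\boldsymbol u^T\boldsymbol y)^2-d^2|\big]=b_\ell(d/\|\boldsymbol y\|)\,H(\boldsymbol y/\|\boldsymbol y\|). \tag{17}
$$
The left side is a mixture of the plane waves $\log|\boldsymbol u^T\boldsymbol y\pm d|$. It therefore solves the wave equation in $(\boldsymbol y,d)$ in the sense of distributions. In polar coordinates this equation reads
$$
(1-t^2)b_\ell''+(p-3)\,t\,b_\ell'+\ell(\ell+p-2)\,b_\ell=0 .
$$
It has no singular point in $(-1,1)$, so $b_\ell$ is smooth there, and $b_\ell'(0)=0$.

We apply Sonine's argument (Szegő, 1975, Section 7.31). The function $\ell(\ell+p-2)b_\ell^2+(1-t^2)b_\ell'^2$ has derivative $-2(p-2)t\,b_\ell'^2\le0$ on $[0,1)$. This proves the claim for $|t|\le1$.

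For $t>1$,
$$
b_\ell(t)=-\sum_{h\ge1}\frac{E[u_1^{2h}C_\ell(u_1)]}{h\,t^{2h}} .
$$
The expectations are non-negative because $(\boldsymbol u^T\boldsymbol u')^{2h}$ is a positive definite kernel. Hence $|b_\ell|$ is non-increasing on $[1,\infty)$. ∎

**Proof of Theorem 4.** Use (13) with $Y=(\boldsymbol y_1-\boldsymbol y,\ldots,\boldsymbol y_k-\boldsymbol y)$. By Jensen's inequality it suffices to prove the bound with the expectation in (6) taken conditionally on $\|\boldsymbol y_1\|,\ldots,\|\boldsymbol y_k\|$. Under this conditioning all logarithms below are integrable.

Fix $P$ and identify its range with $\mathbb R^k$. The joint distribution of $P\boldsymbol y_1,\ldots,P\boldsymbol y_k$ is orthogonally invariant and does not depend on $P$. Their affine hull is almost surely a hyperplane $\{\boldsymbol v:\boldsymbol\xi^T\boldsymbol v=d\}$ in the range of $P$. Here $\boldsymbol\xi$ is uniform on the unit sphere of that range, and $d\ge0$ is independent of $(\boldsymbol\xi,P)$.

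By the base-times-height formula for a simplex, $\det(Y^TPY)$ is $(\boldsymbol\xi^T\boldsymbol y-d)^2$ times a factor whose distribution depends on neither $\boldsymbol y$ nor $P$. Since $\boldsymbol\xi$ is symmetric, the mean of (13) equals a constant plus $E_d\,\psi_d(R_t^T\boldsymbol y)$, where
$$
\psi_d(\boldsymbol y)=E_{\boldsymbol\xi}\log|(\boldsymbol\xi^T\boldsymbol y)^2-d^2| .
$$
Note that $\psi_0-\psi$ is constant. By (14), the conditional version of $\tilde g_{12}(\boldsymbol y)$ is
$$
\frac{k+1}{2(\delta_1-\delta_2)}\,\frac{d}{dt}\Big|_{t=0}E_d\,\psi_d(R_t^T\boldsymbol y). \tag{18}
$$

Restrict $\psi_d\circ R_t^T-\psi_d$ to a sphere of radius $\varrho$. Its mean is zero. By (17), its coefficient on a normalised harmonic $H$ of degree $\ell\ge1$ is
$$
b_\ell(d/\varrho)\,E[H(R_t\boldsymbol\xi)-H(\boldsymbol\xi)].
$$
By Lemma 4 and Parseval's identity, its mean square on the sphere is at most the value for $d=0$, which is $\|\psi\circ R_t^T-\psi\|_2^2$. Average over $d$ and $\varrho=\|\boldsymbol y\|$, divide by $t^2$, and let $t\to0$. The difference quotients of $\psi$ are uniformly bounded. Fatou's lemma, (5) and (18) then give $\tilde\tau_{12}\le(1+1/k)^2\tau_{12}$.

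For the second statement take $\boldsymbol y=e^{hU}\boldsymbol u$, with $U$ uniform on $(0,1)$ and independent of $\boldsymbol u$, and let $h\to\infty$. The direction space of the flat through $\boldsymbol y_0,\ldots,\boldsymbol y_k$ converges almost surely to the span of the directions of the $k$ longest vectors. If $\boldsymbol y_0$ is the shortest, the limiting off-diagonal kernel entry has conditional mean zero. By bounded convergence,
$$
\tilde g_{12}(\boldsymbol y)\to\frac{k+1}k\{1-(1-U)^k\}\,g_{12}(\boldsymbol u)
$$
in mean square. The factor in front of $g_{12}(\boldsymbol u)$ has mean one and is independent of $\boldsymbol u$. The limit of $\tilde\tau_{12}$ is therefore at least $\tau_{12}$. ∎

**Proof of Corollary 2.** The first inequality in (8) is equivalent to $5k^2-86k+492\ge0$, which holds for all $k$. The second follows from $(k/(k+1))^2\ge1-2/k$. Statements (i) and (ii) follow from (7) and Theorems 3 and 4.

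For (iii), enlarge the experiment by revealing $\boldsymbol\mu$ and the value of $V$ for each observation. A regular estimator remains regular, and the enlarged experiment has the information of a normal sample. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the asymptotic covariance matrix of the estimator is at least (7) with all $\tau_{ij}=1$.

For the last statement take $j=k$, and let $\lambda_{k+1}/\lambda_k\to0$ with $\lambda_k/\lambda_{k-1}=o(\lambda_{k+1}/\lambda_k)$. The terms with $i>k$ then carry asymptotically all of the total weight $\sum_{i\ne k}\lambda_i\lambda_k/(\lambda_k-\lambda_i)^2$. By Theorem 3(ii), the ARE has upper limit at most $1-2/k$. ∎

**Proof of Corollary 3.** The reduction to four dimensions and Lemma 1 hold unchanged in a Hilbert space, so distinct $\lambda$'s give distinct $\delta$'s.

Project the data onto $\boldsymbol\gamma_1,\ldots,\boldsymbol\gamma_p$ and let $p\to\infty$. The $k\times k$ Gram matrices converge almost surely to invertible limits. Each entry of either kernel therefore converges almost surely and boundedly. It follows that Theorem 1 holds in the limit, and that the $\delta_i$, $\tau_{ij}$ and $\tilde\tau_{ij}$ converge. The bounds of Theorems 3(i) and 4 thus persist.

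The kernels are bounded in Hilbert–Schmidt norm. Hoeffding's decomposition and the central limit theorem in Hilbert space give the asymptotic normality of the two estimated operators. Since $\delta_j>0$ is a simple eigenvalue of a compact operator, it is isolated, and the delta method applies as in Corollary 1. ∎
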